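# Softmax Weights Follow the Class-Wise Means Exactly When Variances Agree or Labels Are Smoothed

Claude

*Autonomous unpublished manuscript*

## Abstract

Seddik and Tamaazousti (2022) state that, for Gaussian representations with nearly orthogonal means and variances of order $\sigma^2\to0$, the Softmax weights make an angle $O(\sigma)$ with the centred class-wise means. In this paper we determine the true order of this angle, under weaker assumptions. Let $\delta$ be the relative spread of the class variances, let $\varepsilon$ be the label smoothing, and put $\tau=\sigma^2\log(1/\varepsilon)$. Up to an explicit term measuring departure from the ideal geometry, we prove matching upper and lower bounds of order $\delta\min(1,\tau)$ away from $\tau=1/4$. At $\tau=1/4$ the scale of the weights doubles and the angle can be of order $\sqrt\delta$. Alignment holds if and only if $\delta\min(1,\tau)\to0$. For fixed smoothing this squares the earlier rate. For one-hot labels and unequal variances it shows that the earlier statement fails. We also draw consequences for source model selection in transfer learning.

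## Introduction

A pretrained network is often reused by freezing its representation and fitting a new Softmax layer. If the fitted weights are close to the class-wise means of the representations, then averaging can replace fitting, both to initialize the layer and to compare source models. It is therefore useful to know when the two are close, and how close they are.

Seddik and Tamaazousti (2022) study this question for Gaussian classes in dimension $p$. Their means are nearly orthogonal, and their covariances are nearly isotropic with class-dependent variances of order $p^{-\nu}$. Their Proposition 3 and Corollary 2 state that the population weights have cosine similarity $1-O(p^{-\nu})$ with the centred means, for large $p$ and vanishing label smoothing.

The same alignment is the self-duality property of neural collapse (Papyan, Han, and Donoho 2020). It is proved for one-hot and smoothed labels when the features are free variables (Zhou et al. 2022; Guo et al. 2025), in which case no within-class variance remains at the optimum. For Gaussian classes with a common covariance, the population solution is the linear discriminant (Efron 1975; see Khademi Nori and Wang 2026 for the centred form). Beck, Bar Sinai, and Levi (2026) obtain the discriminant direction under logit regularization in a binary Gaussian model. Unequal covariances are covered by high-dimensional fixed-point equations (Seddik et al. 2021; Loureiro et al. 2021), which describe the weights implicitly. As far as we know, the angle has not been determined for unequal, vanishing variances. The difficulty is that a small difference of variances changes the confusion probabilities by exponentially large factors, so that ordinary perturbation of the discriminant solution does not apply.

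Our **(1)** first contribution is an expression of the weights, including their scale, on both sides of a phase transition in the label smoothing (Proposition 3). Our **(2)** second and main contribution is a two-sided bound on the angle (Proposition 4). It gives a necessary and sufficient condition for alignment, and it both sharpens and corrects the result of Seddik and Tamaazousti (Corollaries 1 and 2). Our **(3)** third contribution shows that class-wise means can rank source models wrongly, and that weighting each mean by its standard deviation restores the correct error exponent (Proposition 6). The longer proofs are in the supplementary material at the end of the paper.

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, $\mathbf 1$ is the all-ones vector, $e_i$ is a coordinate vector, and $P=I_k-\mathbf 1\mathbf 1^\top/k$. For a family of vectors $w_i$ we write $w_{ij}=w_i-w_j$, and likewise $m_{ij},\Delta_{ij},\xi_{ij},v_{ij}$. We write $\mathrm{Cos}$ for cosine similarity and $t_\pm=\max(\pm t,0)$. Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ and $\asymp$ depend only on the number of classes $k$ and on the parameter $\kappa$ of Assumption 2. "Small" means smaller than such a constant. Errors on vectors and matrices are in norm.

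## Settings

There are $k\ge2$ classes. The representation $x\in\mathbb R^p$ has mean $m_i$ and covariance $\Sigma_i$ in class $i$, and $\mathbb E_i,\mathbb P_i$ refer to that class. Put $M=[m_1,\dots,m_k]$. The centred means $\bar m_i$ are the columns of $\bar M=MP$.

For weights $W=[w_1,\dots,w_k]$, let $z=W^\top x$, $q=\mathrm{softmax}(z)$ and $Z_{ij}=z_i-z_j$. We use the generalized labels of Seddik and Tamaazousti (2022) with their class-balancing weights. Each wrong class thus receives the label $y=\varepsilon/(1+(k-2)\varepsilon)$, where $\varepsilon\ge0$ is small. Up to a factor $k$, the expected loss is

$$
\begin{aligned}
\mathcal L(W)&=-\sum_i\mathbb E_i\Big[(1-(k-1)y)\log q_i+y\sum_{j\ne i}\log q_j\Big]\\
&=\sum_i\mathbb E_i[-\log q_i]+y\sum_{i\ne j}w_{ij}^\top m_i .
\end{aligned}\tag{1}
$$

**Assumption 1** (Gaussian representations). *In class $i$, $x\sim\mathcal N(m_i,\Sigma_i)$ with $\Sigma_i$ positive definite.*

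The true class has label at least $1/2$, so for all $i\ne j$,

$$\mathcal L(W)\ge\tfrac12\,\mathbb E_i\log(1+e^{-Z_{ij}}).\tag{2}$$

The loss is unchanged when one vector is added to every column of $W$. On $\{W\mathbf 1=0\}$ it is strictly convex, and by (2) it tends to infinity along every ray. It therefore has a unique minimizer $\bar W$ on this subspace, which depends continuously on the parameters. This is the minimizer of least Frobenius norm. We study

$$\theta=\max_i\ \arccos\mathrm{Cos}(\bar w_i,\bar m_i),$$

where a zero vector is assigned the angle $\pi/2$. Note that $1-\min_i\mathrm{Cos}(\bar w_i,\bar m_i)\asymp\theta^2$.

## Main Results

### Preliminaries

We use the Gaussian interpolation formula (Price 1958). If $z\sim\mathcal N(\mu_s,S_s)$ with $(\mu_s,S_s)$ affine in $s$, and $f$ is smooth with bounded derivatives, then

$$\frac{d}{ds}\mathbb Ef(z)=\dot\mu^\top\mathbb E\nabla f(z)+\tfrac12\mathrm{tr}\big(\dot S\,\mathbb E\nabla^2f(z)\big).\tag{3}$$

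The next tool quantifies the fact that a noisier class gives more probability to the wrong labels.

**Proposition 1.** *(i) For $z\sim\mathcal N(\mu,S)$, the map $(\mu,S)\mapsto\log\mathbb Eq_j$ is Lipschitz, with a constant depending only on $k$.*

*(ii) Let $A(r,v)=\mathbb Eq_2$ for $z\sim\mathcal N(re_1,vI_k)$. For every $K>0$ there is $c(k,K)>0$ such that $\partial_v\log A(r,v)\ge c(k,K)$ whenever $r\ge2$ and $0<v\le Kr$.*

*Proof.* This is part A of the supplementary material. □

### Asymptotic Analysis of the Softmax Weights

**The stationarity equations.** For $i\ne j$, define

$$a_{ij}=\mathbb E_iq_j,\qquad H_{ij}=\sum_l\mathbb E_l[q_iq_j]\,\Sigma_l .$$

**Proposition 2.** *At $W=\bar W$, for every $i$,*

$$\sum_{j\ne i}H_{ij}w_{ij}=\sum_{j\ne i}\big[(a_{ij}-y)m_i-(a_{ji}-y)m_j\big].\tag{4}$$

*Proof.* Differentiating (1) gives

$$0=\nabla_{w_i}\mathcal L=\sum_{j\ne i}g_{ij},\qquad g_{ij}=\mathbb E_j[q_ix]-\mathbb E_i[q_jx]+y\,m_{ij}.\tag{5}$$

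Write $\sum_{j\neq i}q_j=1-q_i$ and apply the identity of Stein (1981), which here reads $\mathbb E_l[q_ix]=\mathbb E_l[q_i]m_l+\Sigma_l\sum_j\mathbb E_l[q_iq_j]w_{ij}$. □

The use of Stein's identity follows Seddik and Tamaazousti (2022). Their implicit equation differentiates $q_i$ only in the $i$-th logit, whereas (4) keeps all the derivatives.

**The weights for nearly equiangular representations.** Fix $\kappa\in(0,1/4)$. Multiplying all representations by a positive scalar leaves $\theta$ unchanged, so the normalization below is free.

**Assumption 2** (Nearly equiangular representations). *There are numbers $\sigma=\sigma_1\ge\dots\ge\sigma_k>0$, $\eta\ge e^{-1/\sigma}$, and $\beta$ with $\kappa\le1+k\beta\le1/\kappa$, such that*

- *A1) $\|M^\top M-I_k-\beta\mathbf 1\mathbf 1^\top\|\le\eta$;*
- *A2) $\|\Sigma_i-\sigma_i^2I_p\|\le\eta\sigma^2$ for every $i$.*

The means need not be nearly orthogonal, the perturbations have arbitrary form, and the variances need not be comparable. No relation between $p$ and $\sigma$ is imposed. The floor on $\eta$ only serves to absorb exponentially small remainders. Set

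$$\delta_i=1-\frac{\sigma_i^2}{\sigma^2},\qquad\delta=\delta_k,\qquad\Lambda=\log\frac1\varepsilon,\qquad\tau=\sigma^2\Lambda,\qquad\gamma=\delta\min(1,\tau)+\eta .$$

One-hot labels correspond to $\tau=\infty$.

**Proposition 3** (Expression of the weights). *Let Assumptions 1 and 2 hold, with $\sigma,\varepsilon,\gamma$ small.*

*(a) If $\tau\le\frac14-\kappa$, then*

$$\bar W=r\big(\bar M+O(\gamma)\big),\qquad r=r(k,\sigma,\varepsilon)=\frac{2\Lambda}{1+\sqrt{1-4\tau}}+O(1).$$

*Moreover, with $R=r\sigma^2$, as $\sigma,\varepsilon,\gamma\to0$ we have for $i\ne j$*

$$\frac{\bar w_{ij}^\top m_i}{r}=1-R\delta_i-\frac{R^2}{1-2R}(\delta_i+\delta_j)+O(\eta)+o(\gamma).\tag{6}$$

*(b) If $\tau\ge\frac14+\kappa$, then $\bar W=\sigma^{-2}\big(\bar M+O(\gamma)\big)$.*

*Proof.* This is part C of the supplementary material. □

As $\tau$ increases to $1/4$, the leading term of the scale in (a) tends to $\sigma^{-2}/2$, which is half the scale in (b). The main result shows that the error in Proposition 3 has the right order, and it also covers the transition.

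**Proposition 4** (Sharp order of the angle). *Let Assumptions 1 and 2 hold, with $\sigma,\varepsilon,\eta$ small.*

*(i) For every $\tau$,*
$$\theta\ge c\,\delta\min(1,\tau)-C\eta .$$

*(ii) If $|\tau-\frac14|\ge\kappa$,*
$$\theta\le C\,\delta\min(1,\tau)+C\eta .$$

*(iii) For every $\tau$,*
$$\theta^2\le C\big[(\tfrac14-\tau)_++\delta+\eta+\sigma^2\log(1/\sigma)\big].$$

*Proof.* This is part D of the supplementary material. □

The restriction on $\tau$ in (ii) cannot be removed.

**Proposition 5** (The critical point). *Let $k\ge3$ and let the classes be Gaussian with orthonormal means. Take $\Sigma_i=\sigma^2I$ for $i<k$, $\Sigma_k=(1-\delta)\sigma^2I$ with $\delta\in(0,1)$ fixed, and $\tau=1/4$. Then*

$$c\sqrt\delta\le\liminf_{\sigma\to0}\theta\le\limsup_{\sigma\to0}\theta\le C\sqrt\delta .$$

*Proof.* This is part E of the supplementary material. □

**Corollary 1** (Criterion for alignment). *Let Assumptions 1 and 2 hold, and let $\sigma,\varepsilon,\eta\to0$ at arbitrary relative speeds. Then $\theta\to0$ if and only if $\delta\min(1,\tau)\to0$.*

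*Proof.* Necessity follows from Proposition 4(i). For sufficiency, consider any subsequence along which $\tau$ converges in $[0,\infty]$. If the limit is $1/4$, apply (iii). Otherwise decrease $\kappa$ and apply (ii). □

We now specialize to the near-optimal representations of Seddik and Tamaazousti (2022). These satisfy

$$M^\top M=(\mu_1-\mu_2)I+\mu_2\mathbf 1\mathbf 1^\top,\qquad\Sigma_i=\sigma_{1,i}^2I+\sigma_{2,i}^2(\mathbf 1\mathbf 1^\top-I),$$

with $\mu_2=O(p^{-\nu})$ and $\sigma_{2,i}^2=O(p^{-1-3\nu})$. We read their leading orders as $\mu_1\asymp1$ and $\max_i\sigma_{1,i}^2\asymp p^{-\nu}$. In the next statement, constants may also depend on those in these orders, on a fixed $\varepsilon$, and on a lower bound for $\delta$.

**Corollary 2.** *For near-optimal representations, let $\Gamma=1-\min_i\mathrm{Cos}(\bar w_i,\bar m_i)$. As $p\to\infty$, the following hold.*

1. *For fixed small $\varepsilon>0$, $\Gamma=O(p^{-2\nu})$. If $\delta=0$, then $\Gamma=O(p^{-4\nu})$.*
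2. *If $\delta$ is bounded below, then $\Gamma\asymp\min(1,p^{-\nu}\Lambda)^2$, uniformly over small $\varepsilon\ge0$.*
3. *For $\varepsilon=0$, $\Gamma=O(p^{-\nu})$ if and only if $\delta=O(p^{-\nu/2})$.*

*Proof.* After dividing $x$ by $\sqrt{\mu_1-\mu_2}$, Assumption 2 holds with $\sigma^2\asymp p^{-\nu}$ and $\eta\asymp p^{-2\nu}$. Apply Proposition 4(i) and (ii). The upper bound in item 2 is trivial when $\tau\ge1/8$. □

**Remark 1.** Item 1 squares the rate $O(p^{-\nu})$ of the earlier Corollary 2, and item 2 shows that the new rate is optimal. By continuity, letting $\varepsilon\to0$ at fixed $p$ gives the one-hot solution. With the limits taken in that order, item 2 shows that the earlier corollary is false whenever the variances differ by a constant factor.

## Consequences for Transfer Learning

Seddik and Tamaazousti (2022) propose ranking source models by the accuracy of the weights $\bar M$. We compare this accuracy with that of the trained layer. Let

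$$\mathrm{Err}(W)=\frac1k\sum_i\mathbb P_i\Big(\min_{j\ne i}Z_{ij}\le0\Big),\qquad W^\dagger=[\sigma_1m_1,\dots,\sigma_km_k]P .$$

Small-noise error exponents were used by Papyan, Han, and Donoho (2020) for a common variance. Equalizing the standardized margins of two Gaussian classes, as in the proof below, goes back to Anderson and Bahadur (1962).

**Proposition 6.** *Let Assumptions 1 and 2 hold with $\varepsilon=0$. Suppose that $\sigma,\beta,\eta\to0$ and $\sigma_i/\sigma\to s_i>0$. Put $E=1/(2(s_1^2+s_2^2))$. Then*

$$\sigma^2\log\mathrm{Err}(\bar W)\to-E,\qquad\sigma^2\log\mathrm{Err}(W^\dagger)\to-E,\qquad\sigma^2\log\mathrm{Err}(\bar M)\to-\tfrac14 .$$

*No choice of $W$ has an exponent larger than $E$. Moreover, $\mathrm{Cos}(\bar w_{12},s_1m_1-s_2m_2)\to1$.*

*Proof.* Take $W=K\sigma^{-3}W^\dagger$ with $K=s_k^{-3}$. In class $i$, the variable $Z_{ij}$ has mean $(Ks_i+o(1))/\sigma^2$ and variance $(K^2s_i^2(s_i^2+s_j^2)+o(1))/\sigma^2$. We have $-\log q_i\le\sum_{j\ne i}\log(1+e^{-Z_{ij}})$, and $\log(1+e^{-z})\le e^{-tz}/t$ for $0<t\le1$. Choosing $t=1/(Ks_i(s_i^2+s_j^2))$ gives

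$$\mathcal L(\bar W)\le\mathcal L(W)\le e^{-(E-o(1))/\sigma^2}.$$

Since $k\log2\cdot\mathrm{Err}\le\mathcal L$, the same bound holds for $\mathrm{Err}(\bar W)$ and $\mathrm{Err}(W^\dagger)$.

Now let $W$ be arbitrary. If $w_{12}=0$, then $\mathrm{Err}(W)\ge1/k$. Otherwise put $u=w_{12}/\|w_{12}\|$ and $\chi=\mathrm{Cos}(u,s_1m_1-s_2m_2)$. A minimum is at most a weighted average, so

$$\min\Big(\frac{u^\top m_1}{s_1},-\frac{u^\top m_2}{s_2}\Big)\le\frac{u^\top(s_1m_1-s_2m_2)}{s_1^2+s_2^2}=\chi\sqrt{2E}+o(1).$$

The Gaussian tail in class 1 or class 2 then gives $\mathrm{Err}(W)\ge e^{-(E\chi_+^2+o(1))/\sigma^2}$. This proves the first two limits and the optimality of $E$, and it forces $\chi\to1$ for $\bar W$. Finally, for $W=\bar M$ the variable $Z_{ij}$ has mean $1+o(1)$ and variance $(2s_i^2+o(1))\sigma^2$ in class $i$. As $s_1=1$, the third limit follows. □

**Remark 2.** If $s_2<s_1$, no common shift of the weights restores alignment. Since $\bar m_1^\top\bar m_2<0$, alignment after a shift would make the direction of $\bar w_{12}$ asymptotically orthogonal to $\sum_im_i$. However, $(s_1m_1-s_2m_2)^\top\sum_im_i\to s_1-s_2>0$.

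As an example, take two source models with orthonormal means. The first has variances $(\sigma^2,\sigma^2/5,\dots,\sigma^2/5)$, and the second has all variances equal to $4\sigma^2/5$. In units of $\sigma^{-2}$, the class-wise means have error exponents $1/4$ and $5/16$, so they select the second model. The trained layers have exponents $5/12$ and $5/16$, so the first model is exponentially better. The weights $W^\dagger$ give the correct ranking without training.

## Conclusion

We have determined when, and at what rate, the Softmax weights align with the centred class-wise means of nearly equiangular Gaussian representations. Alignment requires asymptotically equal variances or label smoothing with $\log(1/\varepsilon)=o(\sigma^{-2})$, in the precise sense of Corollary 1. Like the statement they improve, our results concern the population minimizer of a layer without bias. The number of classes is fixed, and we have not tracked how the constants depend on it. Near $\tau=1/4$ we have an upper bound that is attained at the critical point, but not the order of the angle for every variance profile.

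## Supplementary Material

### A. Proof of Proposition 1

All first and second derivatives of $q_j$ are bounded in absolute value by $Cq_j$, so (i) follows from (3).

For (ii), direct differentiation gives $\sum_l\partial_l^2q_1=-2\sum_lq_1q_l(q_1-q_l)$. By symmetry $(k-1)A=1-\mathbb Eq_1$, so (3) yields $\partial_vA=\mathbb E[q_1q_2(q_1-q_2)]$. Put $Z=z_1-z_2\sim\mathcal N(r,2v)$. Exchanging $z_1$ and $z_2$ multiplies the density of $z$ by $e^{-rZ/v}$. Hence

$$\partial_vA=\mathbb E\big[q_1q_2(q_1-q_2)(1-e^{-rZ/v})\mathbb 1_{Z>0}\big],$$

and the integrand is nonnegative.

The event that $z_l\le(z_1+z_2)/2$ for all $l\ge3$ is independent of $Z$ and has probability at least $2^{-k}$. On this event, $Z\ge1$ implies $q_1\ge1/k$. Since $q_2=e^{-Z}q_1$ and $r/v\ge1/K$, we obtain

$$\partial_vA\ge c(k,K)\,B,\qquad B=\mathbb E[e^{-Z}\mathbb 1_{Z\ge1}].$$

On the other hand, $A\le B+\mathbb P(Z<1)$. The density $f$ of $Z$ satisfies $f(1-s)\le f(1)e^{-s(r-1)/(2v)}$ for $s\ge0$, so $\mathbb P(Z<1)\le4Kf(1)$. It is increasing on $[1,2]$, so $f(1)\le e^2B$. Thus $A\le(1+4e^2K)B$. □

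### B. Common Reductions

Let $G=I+\beta\mathbf 1\mathbf 1^\top$ and $M^0=M(M^\top M)^{-1/2}G^{1/2}$. The matrix $T=I+(M^0-M)(M^\top M)^{-1}M^\top$ satisfies $TM=M^0$ and $T=I+O(\eta)$. The representations $Tx$ have Gram matrix of means $G$, satisfy A2 with $C\eta$ in place of $\eta$, and have minimizer $T^{-\top}\bar W$. This change preserves the margins $\bar w_{ij}^\top m_i$ and changes $\theta$ by $O(\eta)$. We may therefore assume that $M^\top M=G$. Then

$$\bar M^\top\bar M=P,\qquad\bar M^\top m_i=Pe_i,\qquad m_l^\top m_{ij}=\mathbb 1_{l=i}-\mathbb 1_{l=j},$$

and $M$ has a left inverse of norm $O(1)$. From now on $W$ denotes $\bar W$.

A superscript $\perp$ denotes projection onto the orthogonal complement of the span of the means. The map

$$\xi\longmapsto\big((m_i^\top\xi_{ij})_{i\ne j},\ \xi^\perp\big)\tag{7}$$

is a system of linear coordinates on $\{\xi\in\mathbb R^{p\times k}:\xi\mathbf 1=0\}$, and both it and its inverse have norm $O(1)$. Indeed, row $i$ of $M^\top\xi$ sums to zero, so it is freely parametrized by the $k-1$ differences $m_i^\top\xi_{ij}$.

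Comparing $W$ with $s\bar M$ and using $-\log q_i\le\sum_{j\ne i}e^{-Z_{ij}}$ gives, for $s\ge0$,

$$\mathcal L(W)\le k^2e^{-s+(1+\eta)s^2\sigma^2}+k^2\varepsilon s.\tag{8}$$

Take $s=\lambda/2$ with $\lambda=\min(\Lambda,\sigma^{-2})$, which is large. Then $\mathcal L(W)\le Ce^{-\lambda/5}$. By (2) and Jensen's inequality,

$$w_{ij}^\top m_i\ge\tfrac1{10}\min(\Lambda,\sigma^{-2})\qquad(i\ne j).\tag{9}$$

### C. Proof of Proposition 3

**The reference problem.** In the reference problem all covariances equal $\sigma^2I$. We keep $\varepsilon$ in case (a) and set $\varepsilon=0$ in case (b). This problem is invariant under the orthogonal maps that fix or permute the means. By uniqueness, its minimizer is $r\bar M$ for a scalar $r$, which is positive by (9). Put $R=r\sigma^2$.

In case (b), $\mathrm{softmax}(\bar M^\top x/\sigma^2)$ is the true posterior under equal priors, so $r=\sigma^{-2}$.

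In case (a), all the $a_{ij}$ equal $A=A(r,r^2\sigma^2)$ and all the $H_{ij}$ equal $hI$ for some $h>0$. Equation (4) gives $A-y=rh>0$. Since $q_j\le e^{-tZ_{ij}}$ for $t\in[0,1]$,

$$\varepsilon/2\le y<A\le e^{-tr+t^2rR}.$$

If $R\ge1/2$, the choice $t=1/(2R)$ contradicts $\tau\le1/4-\kappa$. So $R<1/2$, and $t=1$ gives $R(1-R)\le\tau+\sigma^2\log2$. Together with (9), this proves

$$R\le\tfrac12-c,\qquad r\asymp\Lambda,\qquad R\asymp\tau.\tag{10}$$

Return to the actual problem and write

$$W=r(\bar M+\Delta),\qquad\rho=\|\Delta\|,\qquad d_{ij}=m_i^\top\Delta_{ij}.$$

Note that $\|m_{ij}+\Delta_{ij}\|^2=2+2(d_{ij}+d_{ji})+O(\rho^2)$.

**Lemma 1.** *Along any sequence of problems in case (a) or case (b) with $\sigma,\varepsilon,\gamma,\rho\to0$, the ratio $\rho/\gamma$ is bounded. In case (a), expansion (6) holds and $r(1-R)=\Lambda+O(1)$.*

**Deduction of the proposition.** By Lemma 1 there are constants $c_0,C_0$ such that $\max(\sigma,\varepsilon,\gamma,\rho)\le c_0$ implies $\rho\le C_0\gamma$. Otherwise, taking $c_0=1/n$ and $C_0=n$ would give a sequence contradicting the lemma.

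Join the reference problem to the actual one through the covariances $(1-s)\sigma^2I+s\Sigma_i$, $s\in[0,1]$. In case (b), also use the smoothing $s\varepsilon$. The path stays in the same case, has the same $\sigma,\eta,r$, and satisfies $\gamma(s)\le4\gamma$. The continuous function $\rho(s)$ starts at $0$ and avoids the interval $(4C_0\gamma,c_0]$, which is nonempty for small $\gamma$. Hence $\rho(1)\le4C_0\gamma$.

Lemma 1 now gives (6). The formula for $r$ follows from $r-\sigma^2r^2=\Lambda+O(1)$ and (10). It remains to prove the lemma.

**Proof of Lemma 1 in case (a).** Put $\bar\rho=\rho+\gamma$. By (10), $r\to\infty$ and $R\delta=O(\gamma)$.

*Step 1: exponential tilting.* In class $i$ the logits have mean $\mu=rPe_i+O(r\bar\rho)$ and covariance $S=rRP+O(r\bar\rho)$. Since $q_j=e^{-Z_{ij}}q_i$, for bounded $F$ we have

$$\mathbb E_i[q_jF]=e^{\psi_{ij}}\,\tilde{\mathbb E}[q_iF],\qquad\psi_{ij}=-w_{ij}^\top m_i+\tfrac12w_{ij}^\top\Sigma_iw_{ij},$$

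where $\tilde{\mathbb E}$ refers to $z\sim\mathcal N(\mu-S(e_i-e_j),S)$.

In the reference problem, the tilted mean of $Z_{il}$ is $r(1-2R)$ for $l=j$ and $r(1-R)$ for $l\ne i,j$. Therefore, along the segment joining the reference and actual tilted parameters, each $Z_{il}$ with $l\ne i$ has mean at least $cr$ and variance at most $2r$. The bound $1-q_i\le\sum_{l\ne i}e^{-tZ_{il}}$, with a small constant $t$, gives $\tilde{\mathbb E}[1-q_i]\le ke^{-c'r}$ along the segment.

The first and second derivatives of $q_i$, and of $q_iq_l$ for every $l$, are $O(1-q_i)$. By (3), their tilted expectations differ from the reference values by $O(re^{-c'r}\bar\rho)=o(\bar\rho)$. It follows that $A=(1+o(1))e^{-r(1-R)}$. Expanding $\psi_{ij}$, it also follows that

$$\log(a_{ij}/A)=-r\big[d_{ij}-R(d_{ij}+d_{ji})+R\delta_i+O(\eta)+o(\bar\rho)\big].\tag{11}$$

Moreover, for distinct $i,j,l$,

$$\mathbb E_i[q_iq_j]=a_{ij}(\chi+o(\bar\rho)),\qquad\mathbb E_i[q_jq_l]=a_{ij}(\chi'+o(\bar\rho)),$$

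where $\chi\to1$ and $\chi'\to0$ are the corresponding ratios in the reference problem.

*Step 2: the confusion probabilities are nearly equal.* Let $\bar a=\max a_{ij}$, and define a linear operator $\mathcal K$ by

$$(\mathcal Ka)_{ij}=R\chi(a_{ij}+a_{ji})+R\chi'\sum_{l\ne i,j}a_{lj}.$$

Since $R\|\Sigma_l/\sigma^2-I\|=O(\gamma)$, Step 1 gives $rH_{ij}=(\mathcal Ka)_{ij}I+O(\bar\rho\bar a)$. Taking the coefficient of $m_j$ in (4), we get

$$a_{ji}-(\mathcal Ka)_{ij}=y+O(\bar\rho\bar a).$$

The constant array $A$ solves this system without the error term. In the maximum norm, $\|\mathcal K\|\le2R+o(1)\le1-c$. Hence $A\asymp y$, which proves $r(1-R)=\Lambda+O(1)$. We also get $\max|a_{ij}-A|=O(\bar\rho\bar a)$, that is, $a_{ij}=A(1+O(\bar\rho))$.

*Step 3: solving for $\Delta$.* As $r\to\infty$, equation (11) now gives

$$d_{ij}-R(d_{ij}+d_{ji})=-R\delta_i+O(\eta)+o(\bar\rho).$$

Solving this together with the equation for $(j,i)$ yields

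$$d_{ij}=-R\delta_i-\frac{R^2}{1-2R}(\delta_i+\delta_j)+O(\eta)+o(\bar\rho).\tag{12}$$

Next put $h_{ij}=\sum_l\sigma_l^2\mathbb E_l[q_iq_j]$, so that $H_{ij}=h_{ij}I+O(\eta\sigma^2A)$. Take the inner product of (4) with $\Delta_i^\perp/r$ and sum over $i$:

$$\sum_{i<j}h_{ij}\|\Delta_{ij}^\perp\|^2=O(\eta\sigma^2A\|\Delta^\perp\|).$$

Since $h_{1j}\ge\sigma^2A/2$ and $\Delta^\perp\mathbf 1=0$, the left side is at least $c\sigma^2A\|\Delta^\perp\|^2$. Thus $\Delta^\perp=O(\eta)$. By (7) and (12), $\rho=O(\gamma)+o(\rho+\gamma)$. So $\rho=O(\gamma)$, and (12) becomes (6). □

**Proof of Lemma 1 in case (b).** Here different pairs of classes may contribute to the gradient on exponentially different scales. We need a bound that is uniform in these scales, in the spirit of Stewart (1989) for weighted least squares. We obtain it by constructing a direction along which no pair contributes negatively.

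Suppose that $\gamma=o(\rho)$ along a subsequence. Then $S_i:=\Sigma_i/\sigma^2=I+o(\rho)$, and eventually $\rho\ge e^{-1/\sigma}$. Put

$$v_{ij}=\sigma^2w_{ij}=m_{ij}+\Delta_{ij},\qquad D_{ij}=v_{ij}^\top m_i=1+d_{ij}.$$

After a rotation, the means span the first $k$ coordinates and the columns of $\Delta$ lie in the first $\min(p,2k)$ coordinates. Passing to a further subsequence, we may assume that $\min(p,2k)$ is constant, that $M\to\hat M$, and that $\Delta/\rho\to\hat\Delta\ne0$. The columns of $\hat M$ are linearly independent. Let $\hat d_{ij}=\lim d_{ij}/\rho$.

*Step 1: reduction to pairs.* Let $\phi(z)=1/(1+e^z)$. Then

$$0\le\phi(Z_{ij})-q_j=\phi(Z_{ij})\sum_{l\ne i,j}q_l\le\sum_{l\ne i,j}e^{-(Z_{ij}+Z_{il})/3}.$$

In class $i$, the sum $Z_{ij}+Z_{il}$ has mean $(2+o(1))/\sigma^2$ and variance $(6+o(1))/\sigma^2$. Each exponential therefore has expectation $e^{-(1/3+o(1))/\sigma^2}$. Under the corresponding tilted law, $|u^\top x|$ has expectation $O(1)$ for every unit vector $u$. Also $y\le e^{-(1/4+\kappa)/\sigma^2}$. The vectors in (5) thus satisfy

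$$g_{ij}=g^0_{ij}+O\big(e^{-(1/4+c)/\sigma^2}\big),\qquad g^0_{ij}=\mathbb E_j[\phi(Z_{ji})x]-\mathbb E_i[\phi(Z_{ij})x].\tag{13}$$

*Step 2: the contribution of one pair.* Put $N_{ij}=v_{ij}^\top S_iv_{ij}$ and $t_{ij}=D_{ij}/N_{ij}$. Then

$$N_{ij}=2+2(d_{ij}+d_{ji})+o(\rho),\qquad t_{ij}=\tfrac12-\tfrac12d_{ji}+o(\rho).$$

Writing out the Gaussian density of $Z_{ij}$ gives

$$\alpha_{ij}:=\mathbb E_i\phi(Z_{ij})=\frac{\sigma\,e^{-D_{ij}^2/(2N_{ij}\sigma^2)}}{\sqrt{2\pi N_{ij}}}\,J\Big(t_{ij},\frac{\sigma^2}{N_{ij}}\Big),\qquad J(t,s)=\int_{\mathbb R}\frac{e^{tz-sz^2/2}}{1+e^z}\,dz .$$

The function $J$ is smooth on $(0,1)\times[0,\infty)$. It satisfies $J(t,s)=J(1-t,s)$ and $J(t,0)=\pi/\sin\pi t$. Hence $\partial_t\log J=(\pi^2+o(1))(t-\frac12)$ as $(t,s)\to(\frac12,0)$, and

$$\zeta_{ij}:=\frac{\mathbb E_i[Z_{ij}\phi(Z_{ij})]}{\alpha_{ij}}=-\frac{\pi^2}2d_{ji}+o(\rho).$$

The same formula gives

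$$\omega_{ij}:=\alpha_{ij}+\alpha_{ji}=e^{-(1/4+o(1))/\sigma^2},\qquad\log\frac{\alpha_{ji}}{\alpha_{ij}}=\frac{d_{ij}-d_{ji}+o(\rho)}{2\sigma^2}.\tag{14}$$

By Gaussian regression of $x$ on $Z_{ij}$, we have $\mathbb E_i[\phi(Z_{ij})x]=\alpha_{ij}x_{ij}$, where

$$x_{ij}=m_i+\frac{\sigma^2\zeta_{ij}-D_{ij}}{N_{ij}}S_iv_{ij}.$$

The identity $v_{ij}^\top x_{ij}=\sigma^2\zeta_{ij}$ is exact, and it gives

$$v_{ij}^\top g^0_{ij}=\frac{\pi^2\sigma^2}2\big(\alpha_{ij}d_{ji}+\alpha_{ji}d_{ij}+o(\rho\,\omega_{ij})\big).\tag{15}$$

Let $Q$ be the orthogonal projection onto the hyperplane orthogonal to $v_{ij}$. Then $x_{ij}=Qm_i+o(\rho)$, $x_{ji}=Qm_j+o(\rho)$ and $Qm_{ij}=-Q\Delta_{ij}$. With $\lambda_{ij}=(\alpha_{ji}-\alpha_{ij})/\omega_{ij}\in[-1,1]$, we obtain

$$g^0_{ij}=\frac{\omega_{ij}}2\big[Q\Delta_{ij}+\lambda_{ij}Q(m_i+m_j)+o(\rho)\big].\tag{16}$$

*Step 3: the test direction.* Call a pair $\{i,j\}$ *radial* if $\hat\Delta_{ij}=b_{ij}\hat m_{ij}$ for a scalar $b_{ij}$. For such a pair,

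$$\hat d_{ij}=\hat d_{ji}=b_{ij},\qquad\hat d_{li}=\hat d_{lj}\ \ (l\ne i,j),\qquad\hat\Delta_{ij}^\perp=0.$$

We construct matrices $\xi\to\hat\Delta$ such that

$$m_i^\top\xi_{ij}=\hat d_{ij}D_{ij}+o(\rho)\ \text{ for all }i\ne j,\qquad\xi_{ij}=b_{ij}v_{ij}\ \text{ for all radial pairs}.\tag{17}$$

Using (7), define $\xi^0$ by $\xi^0\mathbf 1=0$, $m_i^\top\xi^0_{ij}=\hat d_{ij}D_{ij}$ and $(\xi^0)^\perp=\hat\Delta^\perp$. Then $\xi^0\to\hat\Delta$. For a radial pair, consider the discrepancy $f_{ij}=\xi^0_{ij}-b_{ij}v_{ij}$. It is orthogonal to $m_i$ and $m_j$. For $l\ne i,j$,

$$m_l^\top f_{ij}=(\hat d_{li}-b_{ij})(d_{lj}-d_{li})=o(\rho).$$

Also $f_{ij}^\perp=-b_{ij}\Delta_{ij}^\perp=o(\rho)$. Hence $f_{ij}=o(\rho)$.

Around a simple cycle of radial pairs we have $\sum b_{ij}\hat m_{ij}=\sum\hat\Delta_{ij}=0$. By linear independence of the $\hat m_i$, the scalar $b_{ij}$ is constant on the cycle, and so $\sum f_{ij}=0$ around it. Summing $f_{ij}$ along paths in the graph of radial pairs therefore defines vectors $u_i=o(\rho)$ with $f_{ij}=u_i-u_j$ on every radial pair. The choice $\xi_i=\xi_i^0-u_i$ satisfies (17).

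*Step 4: signs.* For a radial pair, (15) and (17) give

$$\xi_{ij}^\top g^0_{ij}=\frac{\pi^2}2\sigma^2\rho\,\omega_{ij}\,b_{ij}\big(b_{ij}+o(1)\big).$$

This is exactly zero when $b_{ij}=0$, and it is eventually positive otherwise.

For a pair that is not radial we use (16). The ratio $\xi_{ij}^\top Q\Delta_{ij}/\rho$ converges to the squared distance from $\hat\Delta_{ij}$ to the line $\mathbb R\hat m_{ij}$, which is positive. For the second term in (16), note that $v_{ij}^\top(m_i+m_j)=d_{ij}-d_{ji}$. By (17),

$$\xi_{ij}^\top Q(m_i+m_j)=\hat d_{ij}D_{ij}-\hat d_{ji}D_{ji}+O(|d_{ij}-d_{ji}|)+o(\rho).$$

If $\hat d_{ij}=\hat d_{ji}$, this is $o(\rho)$. Otherwise it converges to $\hat d_{ij}-\hat d_{ji}$, and by (14) it eventually has the sign of $\lambda_{ij}$. In both cases $\liminf\xi_{ij}^\top g_{ij}^0/(\rho\,\omega_{ij})>0$.

Thus every pair eventually contributes a nonnegative amount. Since $\hat\Delta\ne0$ and $\hat\Delta\mathbf 1=0$, some pair has $\hat\Delta_{ij}\ne0$. That pair contributes at least a positive constant times $\sigma^2\rho\,\omega_{ij}$. Using $\rho\ge e^{-1/\sigma}$ and (14), we conclude that

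$$\sum_{i<j}\xi_{ij}^\top g^0_{ij}\ge e^{-(1/4+o(1))/\sigma^2}.$$

However, (5) and $g_{ji}=-g_{ij}$ give $\sum_{i<j}\xi_{ij}^\top g_{ij}=0$. This contradicts (13). □

### D. Proof of Proposition 4

Put $I_i=\sum_{j\ne i}a_{ji}$ and $O_i=\sum_{j\ne i}a_{ij}$. These are the probabilities that class $i$ receives from, and gives to, the other classes. The lower bound rests on the fact that aligned weights must balance them.

**Lemma 2.** *If $\theta$ is small, then $W=r(\bar M+O(\theta))$ for some $r$ with $c\min(\Lambda,\sigma^{-2})\le r\le C\sigma^{-2}$. Moreover $|\log(I_i/O_i)|\le C(\theta+\eta)$ for all $i$.*

*Proof.* Write $w_i=r_i(\bar m_i+O(\theta))$ with $r_i>0$, and let $r=\max r_i$. The inner product of $\sum_lw_l=0$ with $m_{ij}$ gives $r_i-r_j=O(r\theta)$. So $W=r(\bar M+O(\theta))$, and (9) gives the lower bound on $r$.

Suppose that $R=r\sigma^2$ exceeds a large constant. The largest logit has probability at least $1/k$, and $q_j\le e^{-Z_{ij}}$. Since the margins $w_{ij}^\top m_i$ are positive, (1) gives

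$$0=\frac d{ds}\mathcal L(sW)\Big|_{s=1}\ge-\sum_{i\ne j}\mathbb E_i[q_jZ_{ij}]\ge\sum_{i\ne j}\mathbb E_i\big[k^{-2}(Z_{ij})_--(Z_{ij})_+e^{-Z_{ij}}\big].\tag{18}$$

First let $\sigma_i\ge\sigma/2$. The density of $Z_{ij}$ is proportional to $e^{tz-z^2/(2V)}$, with $0<t=O(1/R)$ and $V\asymp R^2/\sigma^2$. The integral of $z_+e^{-z}$ against this function stays bounded as $R\to\infty$, while that of $z_-$ tends to infinity. The corresponding term of (18) is thus at least $\mathbb E_i(Z_{ij})_-/(2k^2)$. For $i=1$ this is at least $e^{-1/(3\sigma^2)}$, because $V\ge1$ and the ratio of mean to standard deviation is $(1+O(\theta+\eta))/(\sqrt2\sigma)$.

Now let $\sigma_i<\sigma/2$. For $R\ge2$ we have $z_+e^{-z}\le e^{-z/R}$, and

$$\mathbb E_ie^{-Z_{ij}/R}\le e^{-(3/4-O(\theta+\eta))/\sigma^2}\le e^{-1/(2\sigma^2)}.$$

The right side of (18) is therefore positive, which is a contradiction. Hence $R\le C$.

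Finally let $b=MG^{-1}\mathbf 1$, so that $b^\top m_j=1$ for all $j$. Then $b^\top\Sigma_lw_{ij}=O(\theta+\eta)$. Also

$$\sum_{j\ne i}\sum_l\mathbb E_l[q_iq_j]=\sum_l\mathbb E_l[q_i(1-q_i)]\le I_i+O_i.\tag{19}$$

In the inner product of (4) with $b$, the terms in $y$ cancel. We are left with $|O_i-I_i|\le C(\theta+\eta)(I_i+O_i)$, which proves the last claim. □

**Proof of (i).** We may assume that $\theta$ is small, and take $r$ from Lemma 2. In class $i$ the logits have mean $rPe_i+O(r\theta)$ and covariance $r^2\sigma_i^2P+O(r(\theta+\eta))$. The Softmax depends only on $Pz$, so Proposition 1(i) gives

$$\log a_{ij}=\log A(r,r^2\sigma_i^2)+O(r(\theta+\eta)).$$

We have $r\ge2$ and $r^2\sigma^2\le Cr$. By Proposition 1(ii),

$$\log A(r,r^2\sigma_j^2)-\log A(r,r^2\sigma_k^2)\ge cr^2(\sigma_j^2-\sigma_k^2).$$

Applying the arithmetic–geometric mean inequality to the sum $I_k$, we obtain

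$$\log(I_k/O_k)\ge cr^2\sigma^2\delta-Cr(\theta+\eta).$$

By Lemma 2 the left side is at most $C(\theta+\eta)$. Hence $\theta+\eta\ge cr\sigma^2\delta\ge c'\delta\min(1,\tau)$. □

**Proof of (ii).** For small $\gamma$ this follows from Proposition 3. Otherwise it holds because $\theta\le\pi$. □

**Proof of (iii).** Let $\zeta$ denote the bracket in (iii). We may assume that $\zeta$ is small. Take $s=1/(2\sigma^2)$ in (8). Together with (2), this gives

$$\mathbb P_i(Z_{ij}\le0)\le e^{-(1/4-C\zeta)/\sigma^2}.$$

In particular $w_{ij}\ne0$. The standard normal tail at $t\ge0$ is at least $ce^{-t^2/2}/(1+t)$, and $\Sigma_i\succeq(1-\zeta)\sigma^2I$. Therefore

$$w_{ij}^\top m_i\ge(1-C\zeta)\|w_{ij}\|/\sqrt2 .$$

Adding the same inequality for $(j,i)$ gives $\mathrm{Cos}(w_{ij},m_{ij})\ge1-C\zeta$. So $w_{ij}=r_{ij}(m_{ij}+O(\sqrt\zeta))$, where $r_{ij}=\|w_{ij}\|/\sqrt2$.

Let $r=\max r_{ij}$. For distinct $i,j,l$, the inner product of $w_{ij}+w_{jl}+w_{li}=0$ with $m_i$ gives $r_{ij}-r_{il}=O(r\sqrt\zeta)$. All the $r_{ij}$ are thus $r(1+O(\sqrt\zeta))$. It follows that $w_i=k^{-1}\sum_jw_{ij}=r(\bar m_i+O(\sqrt\zeta))$. □

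### E. Proof of Proposition 5

Take $\eta=e^{-1/\sigma}$. The upper bound is Proposition 4(iii). For the lower bound, suppose that $\theta\le\vartheta:=c_1\sqrt\delta$ along a sequence $\sigma\to0$, where $c_1$ is small. By Lemma 2, $\sigma^2W=R(\bar M+O(\vartheta))$ with $R\asymp1$.

*Step 1: $R\ge1/2-C_1\vartheta$ for a large constant $C_1$.* Suppose not, and put $v=\sigma^2w_{12}$. Then $v^\top m_1\ge\|v\|^2$, $-v^\top m_2\ge\|v\|^2$ and $\|v-m_{12}/2\|\ge\vartheta$. After tilting class 1 by $e^{-Z_{12}}$, the variable $Z_{12}$ has nonnegative mean. Hence

$$\mathbb E_1\big[e^{-Z_{12}}\mathbb 1_{Z_{12}\ge0}\big]\ge\tfrac12e^{-(v^\top m_1-\|v\|^2/2)/\sigma^2}.$$

The analogous bound holds in class 2, whose variance is also $\sigma^2$ because $k\ge3$. The two exponents have average $\frac14-\frac12\|v-m_{12}/2\|^2$. By (2), $\mathcal L(W)\ge ce^{-(1/4-\vartheta^2/2)/\sigma^2}$. But (8) with $s=1/(2\sigma^2)$ gives $\mathcal L(W)\le C\sigma^{-2}e^{-1/(4\sigma^2)}$, a contradiction as $\sigma\to0$.

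*Step 2: an upper bound on $a_{1k}a_{k1}$.* Let $t=\min(1,1/(2R))$ and $u=t\sigma^2w_{1k}$. By Step 1, $u=m_{1k}/2+O(\vartheta)$. The bound $q_j\le e^{-tZ_{ij}}$ gives

$$
\begin{aligned}
-\sigma^2\log(a_{1k}a_{k1})&\ge u^\top m_{1k}-(1-\tfrac\delta2)\|u\|^2\\
&=\tfrac12-\|u-\tfrac12m_{1k}\|^2+\tfrac\delta2\|u\|^2\\
&\ge\tfrac12+\tfrac\delta8-C\vartheta^2 .
\end{aligned}
$$

For small $c_1$, this is at least $\frac12+\frac\delta{16}$.

*Step 3: a lower bound on $a_{1k}a_{k1}$.* By symmetry among the first $k-1$ classes, $I_k=(k-1)a_{1k}$ and $O_k=(k-1)a_{k1}$. Lemma 2 then gives $a_{1k}\asymp a_{k1}$. Take the coefficient of $m_1$ in (4) with $i=k$. By (19) and $R\le C$, we get $|y-a_{1k}|\le C(I_k+O_k)$. Hence

$$a_{1k}a_{k1}\ge cy^2\ge c'e^{-1/(2\sigma^2)},$$

which contradicts Step 2 as $\sigma\to0$. □
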